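\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\spn}[2]{[#1]_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fair Max-Min Diversification with Overlapping Colors\\ in Single-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Fair Max-Min Diversification (FMMD) with overlapping colors, each of $n$ points in a metric space carries a subset of $m$ colors. The task is to choose $k$ points that meet a lower and an upper quota for every color while maximizing the smallest pairwise distance. Mahabadi, Narayanan, and Sivashankar recently gave a $6$-approximation that meets all quotas exactly and takes time $2^{2^{O(m^2)}}\poly(n)$. We remove one of the two exponentials. We give a randomized $4$-approximation that meets all quotas exactly and takes time $2^{\poly(m)}\poly(n)$. Under the randomized Exponential Time Hypothesis, the remaining exponential is needed for every approximation factor.

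Our algorithm reduces the problem to integer programs with few rows and no distance constraints, and the reduction never looks at the quotas. It extends to any $m$ linear equations or inequalities with integer coefficients of absolute value at most $\Delta$, for which we obtain a randomized $4$-approximation in time $2^{\poly(m,\log\Delta)}\poly(n)$.
\end{abstract}

\section{Introduction}

A summary of a data set should avoid near-duplicates and should represent the groups in the data. \emph{Fair Max-Min Diversification} (FMMD)~\cite{MMM21} expresses both demands: it prescribes how many points of each color are selected, and it maximizes the distance between the two closest selected points. Without colors, a greedy algorithm achieves factor $2$, which is optimal unless $P=NP$~\cite{RRT94}.

Groups often overlap. A person has an age bracket, a region, and a language, and a panel may have quotas on all three. With $m$ overlapping colors, just meeting the quotas is an integer program with $m+1$ rows. This program is NP-hard, but it can be solved in time $2^{O(m^2\log m)}\poly(n)$~\cite{EW20}.

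Mahabadi, Narayanan, and Sivashankar~\cite{MNS26} showed that diversity can be added to these constraints in time $f(m)\poly(n)$, at the loss of a factor $6$. Their function $f$ is doubly exponential, because their local search enumerates exchanges whose size is exponential in $m$. They observe that their bound of $2^{m-1}$ on the exchange size is tight already for disjoint colors, and they ask whether the dependence on $m$, or the factor $6$, can be improved.

This leaves an exponential gap between the cost of finding a feasible set and the cost of finding a diverse one. We show that both tasks can be done in time $2^{\poly(m)}\poly(n)$, and we lower the factor to $4$. Our algorithm still performs very large exchanges, but it guesses only $\poly(m)$ of their moves. Linear programming and sampling supply the rest.

\subsection{Problem Formulation}

Let $(X,d)$ be a metric space with $|X|=n$, and let $B(p,\rho)=\{q\in X:d(p,q)<\rho\}$. The \emph{diversity} $\diver(T)$ of $T\subseteq X$ is the least distance between two distinct points of $T$, or $\infty$ if $|T|\le1$. We call $T$ \emph{$\rho$-separated} if $\diver(T)\ge\rho$. In both models below, $\OPT$ is the largest diversity of a feasible set.

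\paragraph{Overlapping colors.} Each point has a set of colors from $[m]=\{1,\dots,m\}$. We are given $k$ and integer quotas $\ell_i\le u_i$. A set is feasible if it has $k$ points and, for every $i$, between $\ell_i$ and $u_i$ of them have color $i$. This is the general case of~\cite{MNS26}. It contains the case of disjoint colors with exact quotas.

\paragraph{Linear constraints.} Each point has a weight $w(p)\in\{-\Delta,\dots,\Delta\}^m$, where $\Delta\ge1$, and $w(T)=\sum_{p\in T}w(p)$. We are given $\ell,u\in\Z^m$, and $T$ is feasible if $\ell\le w(T)\le u$ coordinatewise. Overlapping colors are the case of $0/1$ weights, with one extra coordinate for the cardinality.

\subsection{Our Results}

\begin{theorem}[Overlapping colors]\label{thm:colors}
There is a randomized algorithm for FMMD with $m$ overlapping colors in general metrics that runs in time $2^{\poly(m)}\poly(n)$. Any set it returns is feasible. On a feasible instance, with probability at least $1-2^{-n}$ it returns a set of diversity at least $\OPT/4$.
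\end{theorem}

\begin{theorem}[Linear constraints]\label{thm:linear}
The same guarantee holds for $m$ linear constraints, in time $2^{\poly(m,\log\Delta)}\poly(n)$.
\end{theorem}

The time is polynomial for up to $(\log n)^{c}$ colors, for an absolute constant $c>0$. It is quasi-polynomial for polylogarithmically many linear constraints with polynomially bounded coefficients. Both theorems follow from a statement that does not mention the bounds $\ell$ and $u$.

\begin{definition}[Cube]
An \emph{$r$-cube} is a list of pairs $(p_i,q_i)$ with entries in $X\cup\{\bot\}$, such that points in different pairs are at distance at least $r$. A \emph{vertex} of the cube is a set obtained by choosing one entry of each pair and discarding the symbols $\bot$.
\end{definition}

Every vertex of an $r$-cube is $r$-separated. Choosing a vertex of a given weight is therefore a $0/1$ integer program with $m$ rows, in which the metric plays no role.

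\begin{theorem}[Reduction to cubes]\label{thm:cubes}
Given $(X,d)$, weights $w$ as above, and $r>0$, a randomized algorithm outputs a list of $r$-cubes in time $2^{\poly(m,\log\Delta)}\poly(n)$, with the following property. For every $4r$-separated $S\subseteq X$, with probability at least $1/3$ some cube in the list has a vertex of weight exactly $w(S)$.
\end{theorem}

After $O(m\log(2n\Delta))$ repetitions, with high probability one list realizes the weights of all $4r$-separated sets at once. The polynomial in the exponent is large, and we have not optimized it: the time is $2^{O(L^{32})}\poly(n)$ with $L=O(m\log(2m\Delta))$.

Exponential dependence on $m$ is necessary. Knop, Pilipczuk, and Wrochna~\cite{KPW20} show that, under the Exponential Time Hypothesis (ETH), feasibility of $Mz=b$ over nonnegative integers cannot be decided in time $2^{o(m\log m)}$, even when $M$ is a $0/1$ matrix with $m$ rows and both the number of columns and $\|b\|_\infty$ are $O(m\log m)$. Replace each column by $\|b\|_\infty$ points, set $\ell=u=b$, and try every $k$. This shows that, under randomized ETH, no algorithm finds even a feasible set in time $2^{o(m\log m)}\poly(n)$.

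\subsection{Prior and Related Work}

Moumoulidou et al.~\cite{MMM21} introduced FMMD and gave a $(3m-1)$-approximation for disjoint colors. For overlapping colors with only lower quotas, their factor is exponential in $m$. Addanki et al.~\cite{AMMM22} obtained factor $m+1$ for disjoint colors. They also introduced the ball LP and rounded it to solutions that are fair approximately or in expectation.

Three recent papers obtain constant factors with exact fairness. For disjoint colors, Mestre, Trinh, and Wirth~\cite{MTW26} give factor $4$ in time $2^{O(k)}\poly(n)$ and show that the ball LP has integrality gap $4$. Also for disjoint colors, Ansari et al.~\cite{AABMZ26} give factor $4$ in time $n^{m^{O(m)}}$, and factor $2$ when $m=2$. The work closest to ours is~\cite{MNS26}, which gives factor $6$ in time $2^{O(m2^m)}\poly(n)$ for disjoint colors and $2^{2^{O(m^2)}}\poly(n)$ for overlapping colors. Theorem~\ref{thm:colors} improves the factor and the asymptotic running time in both cases, although it uses randomness and the algorithms of~\cite{MNS26} do not. A doubly exponential dependence on the number of constraints also occurs in the algorithm of Eisenbrand, Rohwedder, and W\k{e}grzycki~\cite{ERW24} for matroid bases of exact weight.

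We borrow several tools. Our moves are the atoms of~\cite{MNS26}. Our rounding is the rule of~\cite{AMMM22}, with extra clocks that make its marginals exact; \cite{MTW26} proves a tail bound for a related greedy rule. Lemma~\ref{lem:guess} builds on the greedy sparsification of~\cite{MMM21}. Dissociated sets are standard in additive combinatorics~\cite{TV06}, and the same pigeonhole bound is used in~\cite{ES06}. Reserving a small structure to correct a final error is the absorption method~\cite{RRS06}; a similar idea is used for dense subset sum~\cite{GM91}.

\subsection{Technical Overview}

Fix an unknown $4r$-separated set $S$. Any $2r$-separated set $T$ can be turned into $S$ by a family $D$ of independent moves, each of which adds a point, removes a point, or swaps two nearby points. We look for other moves with the same total weight. A wrongly chosen move can block two moves of $D$, so we need slack. We will choose $T$ so that, apart from $\poly(m)$ special moves, only a small fraction of $D$ is needed.

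\paragraph{Lifting the weights.}
It is not enough to make $w(T)$ close to $w(S)$, since an exact correction may still need all of $D$. We therefore express the weights of moves in terms of a set $A$ of $\poly(m)$ vectors, with coefficients in $\{0,\pm1\}$, and we require the coefficients to nearly cancel.

\paragraph{Balancing by a game.}
If $T$ is sampled from a point $x$ of the ball polytope, then the expected histogram of $D$ is affine in $x$ and in the indicator vector of $S$. Exchanging the two negates every move. Each odd function of the moves thus defines a zero-sum game of value zero, whose optimal strategy does not depend on $S$. A mixture of $\poly(m)$ such strategies makes the coefficients nearly cancel, and we can guess this mixture.

\paragraph{Choosing the basis.}
We also need each vector of $A$ to be a short signed sum of available moves in many disjoint ways. Here $x$ depends on $A$, while the available moves depend on $x$. We break this cycle with a decreasing chain of sets of vectors. A pigeonhole argument shows that the chain stabilizes after $\poly(m)$ steps.

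\paragraph{Making the weight exact.}
We guess stand-ins for the special moves. These are the moves that $A$ does not represent, together with a reserve that can correct any small error. A second linear program and a second sample then give a family of optional moves, some subfamily of which leaves only a small error. The optional moves form the cube.

\section{Preliminaries}

We work with linear constraints throughout. Let $L$ be the least integer such that $L\ge1000$ and $2^L>(4\Delta L+1)^m$. Then $L=O(m\log(2m\Delta))$. The box $\V=\{-2\Delta,\dots,2\Delta\}^m$ has fewer than $2^L$ elements. For a measure or multiset $\mu$ and a function $f$, we write $\mu(f)=\sum_v\mu(v)f(v)$ and $f^+=\max(f,0)$. We fix $r>0$ and a $4r$-separated set $S$. The set $S$ is used only in the analysis.

\subsection{Moves}

Let $T$ be $2r$-separated. A point $p\in X$ is at distance less than $r$ from at most one point of $T$, called its \emph{blocker}. The \emph{insertion move} of $p$ removes the blocker, if there is one, and then adds $p$. The \emph{deletion move} of $t\in T$ removes $t$.

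The \emph{kind} of a move $e$ is the pair consisting of the weights of its added and removed points, with $\bot$ for an absent point. There are fewer than $4^L$ kinds. The kind determines the change in weight $\delta(e)\in\V$, which we call the \emph{vector} of $e$. When a family of moves is used as a measure on $\V$, we mean the multiset of its vectors.

Two moves \emph{conflict} if they remove the same point or add points at distance less than $r$. In particular, every move conflicts with itself. A family is \emph{conflict-free} if no two distinct members conflict. It is \emph{spread} if its members remove distinct points and add points at pairwise distance at least $2r$. By the triangle inequality,
\begin{equation}\label{eq:two}
\text{every move conflicts with at most two members of a spread family.}
\end{equation}
Let $D$ consist of the insertion moves of all $s\in S$ and the deletion moves of all $t\in T$ with $B(t,r)\cap S=\varnothing$. This family is spread, and applying it turns $T$ into $S$. Hence $w(S)-w(T)=\sum_{e\in D}\delta(e)$.

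\subsection{Dissociated Sets}

A set or sequence of vectors is \emph{dissociated} if it satisfies no nontrivial linear relation with coefficients in $\{0,\pm1\}$. Equivalently, its subset sums are distinct. By the choice of $L$, a dissociated sequence in $\V$ has fewer than $L$ terms. All our dissociated sets lie in $\V$, so there are at most $2^{L^2}$ of them. Write
\[
\spn{A}{h}=\Bigl\{\sum_{a\in A}z_aa: z_a\in\Z,\ |z_a|\le h\Bigr\}.
\]
If $A$ is a maximal dissociated subset of $U\subseteq\V$, then $U\subseteq\spn{A}{1}$.

For each dissociated $A$, fix a \emph{lift} $c_A:\V\to\{0,\pm1\}^A$ as follows. For $v\in\spn{A}{1}$ we require $\sum_ac_A(v)_a\,a=v$, and for all other $v$ we set $c_A(v)=0$. We make the choices so that $c_A$ is odd, that is, $c_A(-v)=-c_A(v)$. The lift can be tabulated in time $2^{O(L)}$.

\subsection{Rounding}

Let $H$ be a graph with closed neighborhoods $N[\cdot]$, and let $x\ge0$ satisfy $x(N[p])\le1$ for every vertex $p$. Give each $p$ two independent Poisson clocks: a \emph{proposal} clock of rate $x_p$ and a \emph{veto} clock of rate $1-x(N[p])$. The clocks \emph{relevant} to $p$ are its veto clock and the proposal clocks of $N[p]$. Their total rate is $1$. To \emph{round} $x$, let $T$ be the set of vertices $p$ whose first relevant ring is their own proposal. Only the order of the first rings matters, and this order can be sampled in polynomial time with negligible error. Let $1_p$ indicate the event $p\in T$.

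\begin{lemma}\label{lem:clock}
The set $T$ is independent, and $\Pr[p\in T]=x_p$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For every clique $Q$ and $t\in Q$, we have $\sum_{q\notin Q}|\Cov(1_t,1_q)|\le3x_t(1-x(Q))$.
\item For every function $f$, we have $\Var\bigl(\sum_{t\in T}f(t)\bigr)\le4\sum_tx_tf(t)^2$.
\item If $x(U)=\mu$, then $\Pr[|T\cap U|\le\mu/16]\le2e^{-\mu/64}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from the definition.

(i) Put $\phi=1-x(Q)$. Every $p\in Q$ has $x(N[p]\setminus Q)\le\phi$. A neighbor $q$ of $t$ has covariance $-x_tx_q$, so the neighbors outside $Q$ contribute at most $x_t\phi$.

For $q\notin N[t]$, put $\sigma_q=x(N[t]\cap N[q])$. The clocks relevant to $t$ or $q$ have total rate $2-\sigma_q$. For both vertices to be chosen, the first of these clocks to ring must be the proposal of $t$ or of $q$, and that clock is not relevant to the other vertex. By memorylessness, both are chosen with probability $2x_tx_q/(2-\sigma_q)$. Their covariance therefore lies in $[0,x_tx_q\sigma_q]$. Finally,
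\[
\sum_{q\notin N[t]}x_q\sigma_q=\sum_{p\in N[t]}x_p\,x(N[p]\setminus N[t])\le2\phi,
\]
because the terms with $p\in Q$ and the terms with $p\notin Q$ each sum to at most $\phi$.

(ii) By (i) with $Q=\{t\}$, row $t$ of the covariance matrix has absolute sum at most $4x_t$. Now use $2|f(t)f(q)|\le f(t)^2+f(q)^2$.

(iii) Charge each ring the $x$-mass of the vertices of $U$ to which it is relevant. The total charge up to time $1/4$ is a compound Poisson variable with jumps in $[0,1]$ and mean $\mu/4$. By the Chernoff bound, it reaches $\mu/2$ with probability at most $e^{-\mu/12}$. While the charge is below $\mu/2$, the vertices of $U$ with no relevant ring so far have mass above $\mu/2$. A proposal by any of them puts it in $T$. So the probability that the charge stays below $\mu/2$ and $|T\cap U|\le\mu/16$ is at most $\Pr[\mathrm{Poisson}(\mu/8)\le\mu/16]\le e^{-\mu/64}$.
\end{proof}

The next lemma turns a variance bound into estimates that hold in all directions at once.

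\begin{lemma}\label{lem:uniform}
Let $\hat\mu$ be a random measure on a finite set, with mean $\mu$ and $\Var\hat\mu(f)\le8\mu(f^2)$ for all $f$. Let $\mathcal G$ be a Euclidean space of dimension at most $L$, whose elements $g$ determine functions $g(\cdot)$ on this set, linearly in $g$. Suppose that $\mu(g^2)\le\|g\|^2$ and $|g(v)|\le\alpha\|g\|$ for all $g$ and $v$. Fix a function $\lambda$ with $|\lambda|\le1$. With probability at least $4/5$, every $g\in\mathcal G$ satisfies
\[
|\hat\mu(\lambda g)-\mu(\lambda g)|\le9\sqrt L\,\|g\|,
\qquad
|\hat\mu(g^2)-\mu(g^2)|\le9\alpha\sqrt L\,\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $(g_j)$. Then $\sum_jg_j(v)^2\le\alpha^2$ for all $v$. Hence
\[
\sum_j\Var\hat\mu(\lambda g_j)\le8L,\qquad
\sum_{i,j}\Var\hat\mu(g_ig_j)\le8\mu\Bigl(\bigl(\textstyle\sum_jg_j^2\bigr)^2\Bigr)\le8\alpha^2L .
\]
By Markov's inequality, with probability at least $1-16/81$ the corresponding sums of squared deviations are at most $81L$ and $81\alpha^2L$. Expand $g$ in the basis and apply Cauchy--Schwarz.
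\end{proof}

\section{A Balanced Starting Point}

\subsection{The Expected Moves}

Consider the ball polytope
\[
P=\{x\in\R^X_{\ge0}:x(B(p,2r))\le1\text{ for all }p\in X\}.
\]
It contains the indicator vector $\mathbf 1_S$. We round $x\in P$ in the graph that joins points at distance less than $2r$, so the result $T$ is $2r$-separated.

For $x,y\in P$, define a measure $\nu_{x,y}$ on $\V$ by
\begin{align*}
\nu_{x,y}(f)={}&\sum_{(t,p):\,d(t,p)<r}x_ty_p\,f\bigl(w(p)-w(t)\bigr)\\
&+\sum_py_p\bigl(1-x(B(p,r))\bigr)f(w(p))
+\sum_tx_t\bigl(1-y(B(t,r))\bigr)f(-w(t)).
\end{align*}
It is nonnegative, has mass at most $2n$, and is affine in each of $x$ and $y$. Write $\nu_x=\nu_{x,\mathbf 1_S}$. Then $D=\nu_{\mathbf 1_T}$ as measures on $\V$, so $\mathbb E D=\nu_x$ when $T$ is obtained by rounding $x$.

We will also use a second form of $D$. Put $v_t=w(s)-w(t)$ if $t\in B(s,r)$ for some $s\in S$, and $v_t=-w(t)$ otherwise. Let $I_s=1-|T\cap B(s,r)|\in\{0,1\}$ and $\phi_s=\mathbb EI_s$. Then
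\begin{equation}\label{eq:D}
D(f)=\sum_{t\in X}1_tf(v_t)+\sum_{s\in S}I_sf(w(s)).
\end{equation}

\begin{lemma}\label{lem:var}
For every $f:\V\to\R$, we have $\Var D(f)\le8\nu_x(f^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}(ii), the first sum in~\eqref{eq:D} has variance at most $4\sum_tx_tf(v_t)^2$. The balls $B(s,r)$ are disjoint cliques, so Lemma~\ref{lem:clock}(i) gives $\sum_{s'\ne s}|\Cov(I_s,I_{s'})|\le3\phi_s$. Also $\Var I_s\le\phi_s$. Thus the second sum has variance at most $4\sum_s\phi_sf(w(s))^2$. The variance of the total is at most twice the sum of these two bounds.
\end{proof}

\subsection{Balancing}

If $f$ is odd, then $\nu_{x,y}(f)=-\nu_{y,x}(f)$. By the minimax theorem,
\[
\min_{x\in P}\max_{y\in P}\nu_{x,y}(f)=\max_{y\in P}\min_{x\in P}\nu_{x,y}(f)\le\max_{y\in P}\nu_{y,y}(f)=0 .
\]
A minimizer on the left can be computed by linear programming. We call it the \emph{strategy} for $f$. It satisfies $\nu_x(f)\le0$, whatever $S$ is.

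Let $\eta=2^{-4L}$. For a list $\mathbf A$ of at most $L$ dissociated sets, let $c_{\mathbf A}$ be the concatenation of their lifts. It has fewer than $L^2$ coordinates. We call $x\in P$ \emph{$\mathbf A$-balanced} if, for every real vector $g$, the function $f=\ip{g}{c_{\mathbf A}(\cdot)}$ satisfies
\begin{equation}\label{eq:balanced}
|\nu_x(f)|\le4\eta\,\nu_x(|f|)+\|g\|_1 .
\end{equation}
This property is preserved by averaging points $x$ and by passing to a sublist of $\mathbf A$.

\begin{lemma}\label{lem:balance}
In time $(2^L\log2n)^{O(L^4)}\poly(n)$, without knowing $S$, one can compute a set $\mathcal M\subseteq P$ of size $(2^L\log 2n)^{O(L^4)}$ that contains an $\mathbf A$-balanced point for every $\mathbf A$.
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of the numbers $j2^{-i}\in[0,1]$ with integers $0\le j\le2/\eta$ and $0\le i\le\lceil\log_2(n/\eta)\rceil$. Then $|\Lambda|\le2^{O(L)}\log2n$. Rounding $\theta\in[0,1]$ down to $\Lambda$ loses at most $\eta\theta+\eta/n$.

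Fix $\mathbf A$. For $\|g\|_1\le1$, let $\tilde f$ be obtained from $f=\ip{g}{c_{\mathbf A}(\cdot)}$ by rounding each value toward zero to $\pm\Lambda$. The function $\tilde f$ is odd. It is determined by the position of $g$ relative to the hyperplanes $\ip{g}{c_{\mathbf A}(v)}=\pm\theta$, for $v\in\V$ and $\theta\in\Lambda$. These hyperplanes lie in dimension less than $L^2$, so they determine $(2^L\log2n)^{O(L^2)}$ faces. We list the faces by inserting one hyperplane at a time and testing sign patterns by linear programming. We then compute the strategy for each $\tilde f$.

Put into $\mathcal M$ every convex combination of at most $L^2$ of these strategies whose coefficients are proportional to numbers in $\Lambda$. Doing this for all $2^{O(L^3)}$ lists $\mathbf A$ gives the claimed size and time.

To find a balanced point, associate with each strategy $x$ the compact convex set
\[
Z_x=\Bigl\{\sum_v\nu_x(v)(1+\xi_v)c_{\mathbf A}(v)+z:\ |\xi_v|\le\eta,\ \|z\|_\infty\le2\eta\Bigr\}.
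\]
If $\|g\|_1=1$ and $x$ is the strategy for $\tilde f$, then
\[
\nu_x(f)\le\nu_x(|f-\tilde f|)\le\eta\,\nu_x(|f|)+2\eta.
\]
This says that $\ip{g}{\cdot}$ takes a nonpositive value on $Z_x$. So no hyperplane strictly separates $0$ from the union of the sets $Z_x$. By Carath\'eodory's theorem, $0\in\sum_i\lambda_iZ_{x_i}$ for some convex combination $x=\sum_i\lambda_ix_i$ of at most $L^2$ strategies. Consequently, for every $g$,
\[
|\nu_x(f)|\le\eta\,\nu_x(|f|)+2\eta\|g\|_1 .
\]

Round each $\lambda_i$ down to $\tilde\lambda_i\in\Lambda$, and put $\mu=\sum_i\tilde\lambda_i\nu_{x_i}$. The measure $\nu_x-\mu$ is nonnegative and is at most $\eta\nu_x$ plus a measure of mass $2L^2\eta$. Since $|f|\le\|g\|_1$, we get $\nu_x(|f|)\le2\mu(|f|)+\|g\|_1$ and
\[
|\mu(f)|\le2\eta\,\nu_x(|f|)+(2+2L^2)\eta\|g\|_1\le4\eta\,\mu(|f|)+\tfrac12\|g\|_1 .
\]
Dividing by $\sum_i\tilde\lambda_i\ge1/2$ gives~\eqref{eq:balanced} for a point of $\mathcal M$.
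\end{proof}

\subsection{Choosing the Basis}

Let $K=L^{27}$. A vector $v\in\V$ is \emph{robust} for a measure $\mu$ on $\V$ if every dissociated set $A'$ satisfies
\[
v\in\spn{A'}{L}\qquad\text{or}\qquad\mu(\V\setminus\spn{A'}{1})\ge K .
\]

\begin{lemma}\label{lem:robust}
The vectors that are not robust for $\mu$ have total $\mu$-mass at most $L^2K$.
\end{lemma}

\begin{proof}
Suppose their mass exceeds $L^2K$. For each of them, fix a set $A_v$ that violates both conditions. Draw $v_1,\dots,v_L$ independently from these vectors, with probabilities proportional to $\mu$. For $i\ne j$, we have $v_j\notin\spn{A_{v_i}}{1}$ with probability less than $1/L^2$. So there is an outcome in which $v_j\in\spn{A_{v_i}}{1}$ for all $i\ne j$. A relation with coefficients in $\{0,\pm1\}$ that involves $v_i$ would then give $v_i\in\spn{A_{v_i}}{L}$, which is false. Thus $v_1,\dots,v_L$ is dissociated, a contradiction.
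\end{proof}

\begin{lemma}\label{lem:start}
There are a dissociated set $A$ and an average $x$ of $L$ points of $\mathcal M$, not necessarily distinct, such that the following hold for $C=\V\cap\spn{A}{1}$.
\begin{enumerate}[label=(\alph*)]
\item The point $x$ is balanced for the one-element list $(A)$.
\item $\nu_x(\V\setminus C)\le L^{30}$.
\item Every dissociated $A'$ satisfies $A\subseteq\spn{A'}{L^3}$ or $\nu_x(C\setminus\spn{A'}{1})\ge L^{26}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define sets $\V=\V_0\supseteq\V_1\supseteq\dots\supseteq\V_L$, and let $A_i$ be a maximal dissociated subset of $\V_i$. For $i<L$, let $\mathcal M_i$ be the set of $(A_0,\dots,A_i)$-balanced points of $\mathcal M$. It is nonempty by Lemma~\ref{lem:balance}. Let $\V_{i+1}$ consist of those $v\in\V_i$ that are robust for the restriction of $\nu_{x'}$ to $\V_i$, for at least one $x'\in\mathcal M_i$.

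A point $x'\in\mathcal M_i$ also lies in $\mathcal M_j$ for every $j\le i$. Lemma~\ref{lem:robust} then gives $\nu_{x'}(\V_j\setminus\V_{j+1})\le L^2K$ for these $j$, and so
\begin{equation}\label{eq:outside}
\nu_{x'}(\V\setminus\V_i)\le L^3K\qquad(x'\in\mathcal M_i).
\end{equation}

We claim that $\V_i\subseteq\spn{A_{i+1}}{L}$ for some $i<L$. Otherwise, pick $v_i\in\V_i\setminus\spn{A_{i+1}}{L}$ for each $i<L$. For $j>i$ we have $v_j\in\V_{i+1}\subseteq\spn{A_{i+1}}{1}$. So no $v_i$ is a signed sum of distinct later terms, and $v_0,\dots,v_{L-1}$ is dissociated. This is impossible.

Fix such an $i$ and put $A=A_i$, so that $\V_i\subseteq C$. Each $a\in A_{i+1}$ is robust for the restriction of $\nu_{x_a}$ to $\V_i$, for some $x_a\in\mathcal M_i$. Pad the points $x_a$ to a list of $L$ points of $\mathcal M_i$, and let $x$ be their average. Part (a) holds by averaging, and part (b) follows from~\eqref{eq:outside}.

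For (c), suppose that $\nu_x(C\setminus\spn{A'}{1})<K/L$. Then $\nu_{x_a}(\V_i\setminus\spn{A'}{1})<K$ for every $a\in A_{i+1}$. Robustness gives $A_{i+1}\subseteq\spn{A'}{L}$. Since $A\subseteq\spn{A_{i+1}}{L}$ and $|A_{i+1}|<L$, we obtain $A\subseteq\spn{A'}{L^3}$.
\end{proof}

\section{Making the Weight Exact}

Fix $x$, $A$, and $C$ from Lemma~\ref{lem:start}, and write $\nu=\nu_x$ and $c=c_A$. A \emph{short relation} is a vector $z\in\Z^A$ with $\sum_az_aa=0$ and $\|z\|_1\le L^6$. Let $W\subseteq\R^A$ be the real span of the short relations. It can be computed from $A$ in time $2^{O(L\log L)}$ by enumeration. For $g\in W^\perp$, write $g(v)=\ip{g}{c(v)}$ and $\|g\|=\nu(g^2)^{1/2}$. Note that $g(v)=0$ for $v\notin C$.

\subsection{A Good Sample}

We first show that no single move matters much in any direction of $W^\perp$.

\begin{lemma}\label{lem:leverage}
For all $g\in W^\perp$ and $v\in\V$, we have $|g(v)|\le\|g\|_1\le L^{-8}\|g\|$. In particular, $\|\cdot\|$ is a Euclidean norm on $W^\perp$.
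\end{lemma}

\begin{proof}
The first inequality is clear. For the second, let $g\ne0$, and let $A'$ be a maximal dissociated subset of $\{v\in C:|g(v)|<\|g\|_\infty/L^4\}$.

Suppose that $A\subseteq\spn{A'}{L^3}$. Choose $a\in A$ with $|g_a|=\|g\|_\infty$, and write $a=\sum_{v\in A'}z_vv$ with $\sum_v|z_v|\le L^4$. The unit vector of coordinate $a$ minus $\sum_vz_vc(v)$ is a short relation, so it is orthogonal to $g$. This gives $|g_a|\le\sum_v|z_v||g(v)|<\|g\|_\infty$, a contradiction.

By Lemma~\ref{lem:start}(c), the set $C\setminus\spn{A'}{1}$ therefore has mass at least $L^{26}$. On this set $|g(v)|\ge\|g\|_\infty/L^4$. Thus $\|g\|^2\ge L^{18}\|g\|_\infty^2$, and the claim follows from $\|g\|_1\le L\|g\|_\infty$.
\end{proof}

Round $x$ to obtain $T$, and let $D$ be the family that turns $T$ into $S$. A \emph{switch} is a move together with an alternative to applying it. Every move $e\in D$ has a switch with vector $\delta(e)$, whose alternative is to skip $e$. The insertion move of $s\in S$ has a second switch, with vector $w(s)$, whose alternative is to remove the blocker, if there is one, without adding $s$. Taking the alternative is called \emph{turning the switch off}. It lowers the resulting weight by the vector of the switch.

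\begin{lemma}\label{lem:good}
With probability at least $3/5$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $g\in W^\perp$ and $v\in\V$, we have $|g(v)|\le2L^{-16}D(|g|)$ and $|D(g)|\le L^{-3}D(|g|)$.
\item At most $10L^{30}$ moves of $D$ have their vectors outside $C$.
\item For every dissociated $A'$ with $A\not\subseteq\spn{A'}{L^3}$, more than $4L^{13}$ switches have their vectors in $C\setminus\spn{A'}{1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\alpha=L^{-8}$. By Lemmas~\ref{lem:uniform}, \ref{lem:var}, and~\ref{lem:leverage}, with probability at least $4/5$ every $g\in W^\perp$ has
\[
|D(g)-\nu(g)|\le9\sqrt L\,\|g\|,\qquad D(g^2)\ge\|g\|^2/2 .
\]
Since $D(g^2)\le\alpha\|g\|D(|g|)$, the second bound gives $\|g\|\le2\alpha D(|g|)$. With Lemma~\ref{lem:leverage}, this proves the first inequality in (i).

By Chebyshev's inequality and a union bound, with probability at least $31/32$ we have $D(v)\ge\nu(v)/2$ for all $v$ with $\nu(v)\ge2^{L+10}$. In that case
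\[
\nu(|g|)\le2D(|g|)+2^{2L+10}\alpha\|g\|.
\]
Balance then gives $|\nu(g)|\le8\eta D(|g|)+2\alpha\|g\|$. Therefore
\[
|D(g)|\le8\eta D(|g|)+(9\sqrt L+2\alpha)\|g\|\le(8\eta+20\alpha\sqrt L)D(|g|)\le L^{-3}D(|g|).
\]

(ii) By Lemma~\ref{lem:start}(b) and Markov's inequality, this fails with probability at most $1/10$.

(iii) Fix such an $A'$ and put $C'=C\setminus\spn{A'}{1}$, so that $\nu(C')\ge L^{26}$. One of the two sums in~\eqref{eq:D} contributes at least half of this mass. If the second does, then at least $L^{26}/2$ points $s\in S$ have $w(s)\in C'$, and their second switches suffice. If the first does, then $U=\{t:v_t\in C'\}$ has $x(U)\ge L^{26}/2$. Each $t\in T\cap U$ is removed by a different move of $D$, and that move has vector $v_t$. By Lemma~\ref{lem:clock}(iii), there are more than $L^{26}/32$ such moves, except with probability $2e^{-L^{26}/128}$. A union bound over $A'$ shows that (iii) fails with probability less than $1/100$.

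The four failure probabilities sum to less than $2/5$.
\end{proof}

We call $T$ \emph{good} if (i)--(iii) hold.

\subsection{A Reserve of Switches}

For a set $J$ of switches, let $v(J)$ be the sum of their vectors.

\begin{lemma}\label{lem:reserve}
If $T$ is good, there are a set $\Omega$ of at most $2L^{13}$ switches and a subset $J_0\subseteq\Omega$ with the following properties. The switches of $\Omega$ belong to distinct moves and have their vectors in $C$. For every $z\in\Z^A$ with $\|z\|_1\le L^7$, some $J\subseteq\Omega$ satisfies $v(J)=v(J_0)+\sum_az_aa$.
\end{lemma}

\begin{proof}
Start with the pool of all switches whose vectors lie in $C$. We extract $2L^{12}$ batches, some possibly empty. To form a batch, take switches from the pool one at a time, keeping their vectors dissociated, until no more can be taken. Whenever a switch is taken, discard the other switch of the same move. Let $\Omega$ be the union of the batches. Then $|\Omega|\le2L^{13}$, and at most $4L^{13}$ switches have left the pool. By maximality, the vector of any remaining switch is a $\{0,\pm1\}$-combination of each batch.

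Let $A'$ be a maximal dissociated subset of the remaining vectors. At most $4L^{13}$ switches have their vectors in $C\setminus\spn{A'}{1}$, so Lemma~\ref{lem:good}(iii) gives $A\subseteq\spn{A'}{L^3}$. Each $b\in A\cup-A$ is thus a sum of at most $L^4$ terms from $A'\cup-A'$. Expressing each term in a fresh batch yields disjoint sets of switches $J^+,J^-$ with $v(J^+)-v(J^-)=b$.

There are enough batches to build $L^7$ such pairs for every $b$, with all pairs disjoint. Let $J_0$ be the union of all the sets $J^-$. Replacing one $J^-$ by its partner $J^+$ adds the corresponding $b$ to $v(J_0)$. Making $|z_a|$ such replacements for each $a$, with the appropriate sign, gives $J$.
\end{proof}

\subsection{Guessing the Special Moves}

Guessing a move of $D$ directly would cost a factor of about $n$. We instead guess a stand-in of the same kind, from a list whose size depends only on $L$. For a family $G$ of moves, let $G(\kappa)$ be the number of its moves of kind $\kappa$.

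\begin{lemma}\label{lem:guess}
Given $T$, one can list in time $2^{O(L^{32})}\poly(n)$ conflict-free families of at most $L^{31}$ moves each, with the following property. For every $F_0\subseteq D$ with $|F_0|\le L^{31}$, there are a family $F$ in the list and a spread family $R$ such that no move of $R$ conflicts with a move of $F$, and for every kind $\kappa$,
\[
F(\kappa)=F_0(\kappa),\qquad
(D\setminus F_0)(\kappa)-\frac{D(\kappa)}{100}\le R(\kappa)\le(D\setminus F_0)(\kappa).
\]
\end{lemma}

\begin{proof}
Put $h=L^{31}$ and $N=400h4^L+1$. We build $F$ by branching to depth $h$, starting from $F=\varnothing$, and we list the families at all nodes. At each step we branch on a kind $\kappa$. The \emph{candidates} are the moves of kind $\kappa$ that conflict with no move of $F$. We greedily choose a spread family $G$ of candidates, stopping when it is maximal or has $N$ members. We then branch on which member of $G$ to add to $F$. The number of nodes is $2^{O(Lh)}$.

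Call a kind \emph{rare} if $D(\kappa)<200h$. We follow a branch that processes the kinds of the moves of $F_0$ one at a time, starting with $R=D$. We maintain that $R$ is spread, adds only points of $S$, and has no conflict with $F$. In a step for kind $\kappa$, the counts of $R$ will drop by one move of kind $\kappa$ and by at most two further moves, whose kinds are not rare. This implies the lemma. It also implies that $R$ contains a move $e$ of kind $\kappa$ when the step begins. Note that $e$ is a candidate.

Suppose first that $|G|=N$. The family $R$ has fewer than $200h4^L$ moves of rare kinds. By~\eqref{eq:two}, some $e'\in G$ conflicts with none of them. Add $e'$ to $F$. Remove from $R$ the move $e$ and the at most two moves that conflict with $e'$.

Suppose next that $G$ is maximal. If $e$ is a deletion move, then $e\in G$, and we transfer it from $R$ to $F$. Otherwise $e$ adds a point $s\in S$. Two insertion moves with the same blocker add points at distance less than $2r$. Hence, by maximality, some $e'\in G$ adds a point $p$ with $d(p,s)<2r$. Add $e'$ to $F$ and remove $e$ from $R$.

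Every other point of $S$ is at distance more than $2r$ from $p$, so $e'$ conflicts with no remaining insertion move of $R$. It may conflict with a deletion move of $R$, namely the one that removes the blocker of $p$. In that case $s$ has a different blocker of the same weight, because $e$ and $e'$ have the same kind. We replace this deletion move by the deletion of the blocker of $s$. The new move has the same kind and creates no conflict, since only $e$ removed that point before.
\end{proof}

\subsection{Finding the Optional Moves}

It remains to approximate a target that needs only a small fraction of an unknown spread family. The algorithm does not know the target either.

We use the following result of Awerbuch and Kleinberg~\cite{AK08}. Given a linear optimization oracle for a compact set that spans $\R^j$, one can find in polynomial time $j$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

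\begin{lemma}\label{lem:bulk}
Given $T$, $A$, and a family $F$ of moves, let $\mathcal E$ be the set of moves that have their vectors in $C$ and conflict with no move of $F$. In time $2^{O(L\log L)}\poly(n)$, one can sample a conflict-free $Y\subseteq\mathcal E$ with the following property. Suppose that $\tau\in\Z^A$ and a spread family $R\subseteq\mathcal E$ satisfy
\begin{equation}\label{eq:light}
|\ip{g}{\tau}|\le3L^{-2}R(g^+)\qquad\text{for all }g\in W^\perp .
\end{equation}
Then, with probability at least $4/5$, there are $Y'\subseteq Y$ and $z\in\Z^A$ with $\|z\|_1\le L^7$ such that
\[
\sum_a\tau_aa-\sum_{e\in Y'}\delta(e)=\sum_az_aa .
\]
\end{lemma}

\begin{proof}
Write $c(e)=c(\delta(e))$ and $g(e)=\ip{g}{c(e)}$, and let $\pi$ be the orthogonal projection onto $W^\perp$. In the conflict graph on $\mathcal E$, consider
\[
P'=\{y\ge0:y(N[e])\le1\text{ for all }e\in\mathcal E\},\qquad
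\mathcal K=\Bigl\{\sum_ey_e\,\pi c(e):y\in P'\Bigr\}.
\]
We can optimize over $\mathcal K\cap-\mathcal K$ by linear programming. Apply~\cite{AK08} within its linear span to obtain points $b_1,\dots,b_j$, where $j<L$. Find $y^{i,+},y^{i,-}\in P'$ whose images are $b_i$ and $-b_i$. Put
\[
y=\frac1{2L}\sum_i(y^{i,+}+y^{i,-})\in P',
\]
and obtain $Y$ by rounding $y$. Note that $y(g)=0$ for all $g\in W^\perp$.

\paragraph{A fractional solution.}
The set $\{\sum_{e\in R}\theta_e\pi c(e):\theta\in[0,1]^R\}$ is convex and has support function $g\mapsto R(g^+)$ on $W^\perp$. By~\eqref{eq:light}, it contains $\pm(L^2/3)\pi\tau$. By~\eqref{eq:two}, we have $\theta/2\in P'$ for all $\theta\in[0,1]^R$. Hence $(L^2/6)\pi\tau\in\mathcal K\cap-\mathcal K$, and $\pi\tau=\sum_i\beta_ib_i$ with $|\beta_i|\le12/L^2$.

Let $y'=\sum_i|\beta_i|y^{i,\pm}$, where each sign is that of $\beta_i$. Then $y'\le(24/L)y\le y/4$. Set $\lambda_e=1/2+y'_e/y_e$, with $\lambda_e=1/2$ when $y_e=0$. We obtain $\lambda_e\in[1/2,3/4]$ and $y(\lambda g)=\ip{g}{\tau}$ for all $g\in W^\perp$.

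\paragraph{The sample.}
Give $W^\perp$ the norm $\|g\|_*=(y(g^2)+L^4\|g\|_2^2)^{1/2}$. Then $|g(e)|\le\sqrt L\|g\|_2\le L^{-3/2}\|g\|_*$. By Lemmas~\ref{lem:clock}(ii) and~\ref{lem:uniform}, with probability at least $4/5$ every $g\in W^\perp$ satisfies
\[
Y(\lambda g)\ge\ip{g}{\tau}-9\sqrt L\|g\|_*,\qquad
Y(g^2)+L^4\|g\|_2^2\ge\|g\|_*^2/2 .
\]
The left side of the second inequality is at most $\|g\|_*\bigl(L^{-3/2}Y(|g|)+L^2\|g\|_2\bigr)$. Thus
\[
9\sqrt L\|g\|_*\le(18/L)Y(|g|)+18L^{5/2}\|g\|_2\le Y(|g|)/4+L^3\|g\|_2 .
\]
Since $\lambda_e\in[1/4,3/4]$, we have $g^+\ge\lambda g+|g|/4$ pointwise. It follows that
\[
Y(g^+)\ge\ip{g}{\tau}-L^3\|g\|_2\qquad\text{for all }g\in W^\perp .
\]
By separation, there is $\theta\in[0,1]^Y$ such that $\tau-\sum_e\theta_ec(e)$ is within Euclidean distance $L^3$ of $W$.

\paragraph{An integral solution.}
Among all $\theta\in[0,1]^Y$ with the same value of $\sum_e\theta_ec(e)$, choose an extreme point. It has fewer than $L$ fractional entries. Let $Y'=\{e:\theta_e=1\}$. The integer vector $\zeta=\tau-\sum_{e\in Y'}c(e)$ is within $\ell_1$-distance $L^{7/2}+L^2\le L^6$ of $W$.

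Write $\zeta=\zeta_0+\sum_i\gamma_i\rho_i$, where $\|\zeta_0\|_1\le L^6$ and the $\rho_i$ are at most $L-1$ short relations that form a basis of $W$. Then $z=\zeta-\sum_i\lfloor\gamma_i\rfloor\rho_i$ is integral, $\|z\|_1\le L^7$, and $\sum_az_aa=\sum_a\zeta_aa$. This is the required identity, because every move of $Y'$ has its vector in $C$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
The algorithm has three nested steps.
\begin{enumerate}[leftmargin=*]
\item For every average $x$ of $L$ points of $\mathcal M$ and every dissociated set $A$, round $x$ to obtain $T$.
\item For every family $F$ listed by Lemma~\ref{lem:guess}, sample $Y$ by Lemma~\ref{lem:bulk}.
\item Treat each move of $F$ in one of three ways: skip it, apply only its removal, or apply it fully. For each of the resulting $3^{|F|}$ sets $T'$, output a cube. The cube has a pair (removed point, added point) for each move of $Y$, and a pair $(p,p)$ for each point of $T'$ that no move of $Y$ removes.
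\end{enumerate}

Each output is an $r$-cube. Indeed, points of $T$ are at distance at least $2r$, and added points are at distance at least $r$ because $F\cup Y$ is conflict-free. An added point is within distance less than $r$ of no point of $T$ except its blocker, which has either been removed or lies in the same pair. The weights of the vertices are $w(T')+\sum_{e\in Y'}\delta(e)$ for $Y'\subseteq Y$.

The first step has $(2^L\log2n)^{O(L^5)}$ choices. Since $(\ln2n)^j\le j!\cdot2n$ for every $j$, this is at most $2^{O(L^6)}n$. The total time is therefore $2^{O(L^{32})}\poly(n)$.

For correctness, consider the pair $x,A$ from Lemma~\ref{lem:start}, and suppose that $T$ is good. Take $\Omega$ and $J_0$ from Lemma~\ref{lem:reserve}. Let $F_0$ consist of the moves of $D$ that have a switch in $\Omega$ or have their vector outside $C$. Then $|F_0|\le2L^{13}+10L^{30}\le L^{31}$, so Lemma~\ref{lem:guess} provides $F$ and $R$. All moves of $D\setminus F_0$ have their vectors in $C$, and hence so do all moves of $R$.

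Match $F_0$ with $F$ by a bijection that preserves kinds, and use it to transfer the switches of $\Omega$ to $F$. Their vectors do not change. For $J\subseteq\Omega$, let $T_J$ be obtained from $T$ by applying $F$ with the switches of $J$ turned off. Step~3 considers every $T_J$, and
\begin{equation}\label{eq:deficit}
w(S)-w(T_J)=\sum_{e\in D\setminus F_0}\delta(e)+v(J).
\end{equation}
Let $\tau\in\Z^A$ be the sum of the lifts of the vectors of all moves in $D\setminus F_0$ and all switches in $J_0$. These vectors lie in $C$, so $\sum_a\tau_aa=w(S)-w(T_{J_0})$.

We verify~\eqref{eq:light}. Let $g\in W^\perp$. Since $g$ vanishes outside $C$, at most $2L^{13}$ moves of $F_0$ have a nonzero value. By Lemma~\ref{lem:good}(i), any $2L^{13}$ vectors have total absolute value at most $4L^{-3}D(|g|)$ under $g$. Applying this to $F_0$ and to $J_0$ gives
\[
|\ip{g}{\tau}|\le|D(g)|+8L^{-3}D(|g|)\le L^{-2}D(|g|).
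\]
Also $D(g^+)=(D(|g|)+D(g))/2$, so Lemma~\ref{lem:guess} gives
\[
R(g^+)\ge\Bigl(\frac{1-L^{-3}}2-4L^{-3}-\frac1{100}\Bigr)D(|g|)\ge\frac{D(|g|)}3 .
\]
This proves~\eqref{eq:light}.

By Lemma~\ref{lem:bulk}, with probability at least $4/5$ there are $Y'\subseteq Y$ and $z\in\Z^A$ with $\|z\|_1\le L^7$ such that
\[
w(S)-w(T_{J_0})-\sum_{e\in Y'}\delta(e)=\sum_az_aa .
\]
Lemma~\ref{lem:reserve} provides $J$ with $v(J)=v(J_0)-\sum_az_aa$. By~\eqref{eq:deficit}, we get $w(T_J)+\sum_{e\in Y'}\delta(e)=w(S)$. So the cube output for $T_J$ has a vertex of weight $w(S)$. The success probability is at least $\frac35\cdot\frac45$, which exceeds $1/3$ even after the negligible error of sampling.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:colors} and~\ref{thm:linear}]
It suffices to prove Theorem~\ref{thm:linear}. We test all sets of at most one point directly. If none is feasible but the instance is feasible, then $\OPT$ is a distance between two points. For each such distance $\rho$, run the algorithm of Theorem~\ref{thm:cubes} independently $2n$ times with $r=\rho/4$. For each cube, with $w(\bot)=0$, look for a solution of
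\[
\ell\le\sum_iw(p_i)+\sum_iz_i\bigl(w(q_i)-w(p_i)\bigr)\le u,\qquad z_i\in\{0,1\}.
\]
After adding bounded slack variables, this is an integer program with $m$ equations, bounded variables, and coefficients of absolute value at most $2\Delta$. Eisenbrand and Weismantel~\cite{EW20} solve such programs in time $(2m\Delta)^{O(m^2)}$ times a polynomial in the input size.

Return the most diverse feasible vertex found. For $\rho=\OPT$, an optimal set $S$ is $4r$-separated. Except with probability $(2/3)^{2n}\le2^{-n}$, some cube has a vertex of weight $w(S)$. The program for that cube is feasible, and each of its solutions gives a feasible set of diversity at least $\OPT/4$.
\end{proof}

\section{Discussion}

We do not reach the factor $2$ that is optimal without colors. One factor of $2$ is lost in rounding the ball polytope. The other ensures that every point has at most one blocker, which makes the expected histogram of moves affine in $x$. Whether overlapping colors admit a factor below $4$ in time $2^{\poly(m)}\poly(n)$ is left open.

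The exponent in our running time is far from the lower bound $\Omega(m\log m)$. It would be good to reduce FMMD to integer programming with an overhead of only $2^{O(m\log m)}\poly(n)$, and to remove the randomness. We also do not know whether a single linear equation with polynomially bounded coefficients admits a constant-factor approximation in polynomial time. Theorem~\ref{thm:linear} gives quasi-polynomial time.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. It has not been checked by a human referee.

\end{document}
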